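# A square-root law, up to a logarithm, for recovering a few blocks among many by $\ell^1$ minimization and greedy algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Basis Pursuit and greedy algorithms can recover representations whose supports are structured as well as sparse. We study how small the dimension of a dictionary can be if this recovery is to be stable, in the sense of the stable null space property.

Suppose that a fixed number $h\ge2$ of blocks are active among $n$ blocks of length $b$. We prove that the least dimension is of order $\sqrt b\,\log n$, up to a factor $\log(2b)$, as soon as $\log n\ge b^b$. The same holds up to a factor $b^\eta$ when $\log n$ exceeds a power of $b$ depending on $\eta>0$. The lower bound applies to all real dictionaries. The upper bound comes from dictionaries with a small structured Babel function, for which Orthogonal Matching Pursuit also recovers exactly.

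For rooted subtrees with $k$ nodes in a complete binary tree with $N$ nodes, where $k\ge\log_2(N+1)$, we show that the least dimension lies between constant multiples of $k\sqrt L/\log(2L)$ and $kL^{1-\gamma}$. Here $L=\log(eN/k)$ and $\gamma>0$ is absolute. Similar bounds hold for arbitrarily many active blocks. In these two cases the exponents do not match.

## 1. INTRODUCTION

The success of a sparse decomposition algorithm depends on where the nonzero coefficients lie, and not only on their number. Gribonval and Nielsen [1] formalized this by attaching to a dictionary the families of supports on which Basis Pursuit and greedy algorithms succeed (see also [2]). They extended the Babel function of Tropp [3] to such families, applied it to multichannel signals, and proposed the study of structures whose identification withstands approximation errors. We take up this proposal quantitatively: given a structure, in what dimension can it be identified stably by these algorithms?

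We begin with notation. Scalars are real, logarithms are natural, $[n]=\{1,\dots,n\}$, and $\lesssim$ hides an absolute constant. A dictionary of dimension $m$ is a linear map $\mathcal D:\mathbb R^F\to\mathbb R^m$, with $F$ finite. It is normalized if its atoms $\mathbf g_u=\mathcal De_u$ have unit Euclidean norm. A *structure* is a family $\mathcal S$ of subsets of $F$ that is closed under taking subsets. We write $z_I$ for the vector equal to $z$ on $I$ and to zero elsewhere. As in [1], put

$$
P_1(\mathcal D,I)=\sup_{0\ne z\in\operatorname{Ker}\mathcal D}\frac{\|z_I\|_1}{\|z\|_1},\qquad P_1(\mathcal D,\mathcal S)=\max_{I\in\mathcal S}P_1(\mathcal D,I),
$$

an empty supremum being zero. The structured Babel function of a normalized dictionary is

$$
\mu_1(\mathcal D,\mathcal S)=\max_{I\in\mathcal S}\ \max_{u\notin I}\ \sum_{v\in I}|\langle\mathbf g_u,\mathbf g_v\rangle|.
$$

**Definition 1.** *For $\theta>0$, let $m_{LP}(\mathcal S,\theta)$ be the least dimension of a dictionary with $P_1(\mathcal D,\mathcal S)\le\theta$. Let $m_B(\mathcal S,\theta)$ be the least dimension of a normalized dictionary with $\mu_1(\mathcal D,\mathcal S)\le\theta$.*

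For fixed $\theta<1/2$, the first condition is the stable null space property. The second implies the first, so $m_{LP}\le m_B$, and it also guarantees exact recovery by Orthogonal Matching Pursuit.

Our main example has $n$ sources and $s$ zones, for instance time-frequency regions, with $b$ coefficients per source in each zone. On $F=[s]\times[n]\times[b]$, let $\mathcal Z_h(s,n,b)$ consist of the supports in which at most $h$ sources are active in each zone. For $h=b=1$ this is the disjointness assumption discussed in [1, Section 3.2]. For $s=1$ it is ordinary block sparsity with $h$ active blocks.

**Theorem 1.** *Fix $h\ge2$ and $0<\theta<1/2$. Let $\mathcal Z=\mathcal Z_h(s,n,b)$, with $s,b\ge1$ and $n\ge2$.*

*(a) We always have*
$$
m_{LP}(\mathcal Z,\theta)\ \ge\ c\,s\,\frac{\sqrt b\,\log n+b\sqrt{\log n}}{\log(2b)}.
$$

*(b) If $\log n\ge b^b$, then $m_B(\mathcal Z,\theta)\le Cs\sqrt b\,\log n$.*

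*(c) For each $\eta>0$ there is $A=A(\eta)$ such that $m_B(\mathcal Z,\theta)\le Cs\,b^{1/2+\eta}\log n$ whenever $\log n\ge b^A$.*

*(d) We always have $m_B(\mathcal Z,\theta)\le Csb\log n/\min(b,\log n)^\gamma$.*

*Here $\gamma>0$ is absolute, $c>0$ depends only on $\theta$, and $C$ depends only on $\theta$, $h$ and, in (c), $\eta$.*

The second term in (a) shows that a bound of order $s\sqrt b\log n$ is only possible when $\log n$ is at least of order $b/\log^2(2b)$. For $h=1$ the upper bounds remain true, and (a) holds for $\theta<1/4$, since $P_1(\mathcal D,\cdot)$ is subadditive.

The same methods apply to the two most studied structured models.

**Theorem 2.** *Fix $0<\theta<1/2$ and write $L=\log(eN/k)$. The following hold with an absolute $\gamma>0$ and with $c,C>0$ depending only on $\theta$.*

*(a) Let $\mathcal B=\mathcal Z_s(1,n,b)$ be block sparsity with $2\le s\le n$ active blocks, so that $N=nb$ and $k=sb$. Then*
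$$
\frac{c\,kL}{\min(b,L)^{1/2}\log(2b)}\le m_{LP}(\mathcal B,\theta)\le\frac{C\,kL}{\min(b,L)^\gamma}.
$$

*(b) Let $\mathcal T$ consist of the subsets of rooted subtrees with at most $k$ nodes in the complete binary tree with $N=2^H-1$ nodes, where $H\le k\le N$. Then*
$$
\frac{c\,k\sqrt L}{\log(2L)}\le m_{LP}(\mathcal T,\theta)\le C\,kL^{1-\gamma}.
$$

For unstructured $k$-sparse vectors the least dimension has order $kL$ [4, 5, 6]. Model-based compressed sensing [7, 8] uses $O(k+sL)$ measurements for blocks and $O(k)$ for trees, but its guarantees do not give a constant factor when errors are measured in $\ell^1$. For trees the factor obtained is of order $\sqrt L$ [9].

The closest earlier work is that of Indyk and Razenshteyn [10]; see also [11]. They determined the least number of rows of a matrix which nearly preserves the $\ell^1$ norm of structured vectors (the RIP-1 property). It has order $k(1+\log(N/k)/\log b)$ for blocks, and $kL/\log L$ for trees with $k=\omega(\log N)$. Their decoder searches through all supports.

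Theorems 1 and 2 show that these optimal RIP-1 bounds are not the limit for recovery. For trees, and for blocks of length at most polynomial in $L$, the logarithmic saving over $kL$ becomes a power saving, and the decoder is plain Basis Pursuit. In the other direction, our lower bounds make no RIP-1 assumption. They also apply to every decoder with $\ell^1$ approximation factor below $2$. For these decoders they give a negative answer to the question, recalled in [10], whether $O(k)$ measurements suffice for trees.

Section 2 relates Definition 1 to the algorithms. We prove Theorem 1 in Section 3 and Theorem 2 in Section 4. Section 5 shows that combinatorial decoders with a large approximation factor escape the square-root law.

## 2. STABLY IDENTIFIABLE STRUCTURES

### 2.1. Recovery by linear programming

Let $\sigma_{\mathcal S}(x)=\min_{I\in\mathcal S}\|x_{I^c}\|_1$. The following lemma collects standard null space arguments [12].

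**Lemma 1.** *(a) If $P_1(\mathcal D,\mathcal S)\le\theta<1/2$, then, with $C=2/(1-2\theta)$,*
$$
\mathcal Dx'=\mathcal Dx,\quad \|x'\|_1\le\|x\|_1\quad\Longrightarrow\quad\|x-x'\|_1\le C\sigma_{\mathcal S}(x).\tag{1}
$$

*(b) If (1) holds for all $x,x'$ with some $C\ge2$, then $P_1(\mathcal D,\mathcal S)\le1/2-1/C$.*

*(c) If some map $\Psi$ satisfies $\|x-\Psi(\mathcal Dx)\|_1\le C\sigma_{\mathcal S}(x)$ for all $x$, with $C\ge1$, then $P_1(\mathcal D,\mathcal S)\le1-1/C$.*

**Proof.** Let $I\in\mathcal S$. In (a), the triangle inequality shows that $z=x-x'$ satisfies
$$
(1-2\theta)\|z\|_1\le\|z_{I^c}\|_1-\|z_I\|_1\le2\|x_{I^c}\|_1 .
$$

For (b) and (c), take $z\in\operatorname{Ker}\mathcal D$ with $\|z\|_1=1$ and put $t=\|z_I\|_1$. In (b), the pair $x=z_I$, $x'=-z_{I^c}$ excludes $t\ge1/2$. Now take $x=z_I+\lambda z_{I^c}$ with $\lambda(1-t)=1/2-t$, and $x'=x-z$. Both have norm $1/2$, so $1\le C(1/2-t)$. In (c), we must have $\Psi(\mathcal Dz_I)=z_I$. Taking $x=-z_{I^c}$ then gives $1\le C(1-t)$. $\square$

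We use three elementary operations throughout.

- Deleting atoms does not increase $P_1$ or $\mu_1$.
- For a direct sum over a partition $F=\bigcup F_j$, we have $P_1(\bigoplus\mathcal D_j,I)\le\max_jP_1(\mathcal D_j,I\cap F_j)$.
- If $\mathcal D$ is obtained by stacking the rows of dictionaries $\mathcal D_j$ on the same index set, then $P_1(\mathcal D,\bigcup I_j)\le\sum_jP_1(\mathcal D_j,I_j)$.

One extra row can make all atoms equally long, so requiring normalization changes $m_{LP}$ by at most one.

For the structure $\mathcal S_t$ of all subsets of $[N]$ of size at most $t$, the theorem of Kashin, Garnaev and Gluskin [4, 5] gives
$$
m_{LP}(\mathcal S_t,\theta)\lesssim\theta^{-2}\,t\log(eN/t),\qquad 1\le t\le N,\quad 0<\theta<1.\tag{2}
$$

### 2.2. Recovery by greedy algorithms

**Lemma 2.** *Let $\mathcal D$ be normalized with $\mu_1(\mathcal D,\mathcal S)\le\theta$. For all $z\in\mathbb R^F$ and $I\in\mathcal S$,*
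$$
\|z_I\|_1\le\theta\|z\|_1+\sqrt{(1+\theta)|I|}\;\|\mathcal Dz\|_2 .
$$
*In particular $P_1(\mathcal D,\mathcal S)\le\theta$. If $\theta<1/2$, Orthogonal Matching Pursuit recovers every representation supported in $\mathcal S$.*

**Proof.** Take absolute values in
$$
z_u=\langle\mathbf g_u,\mathcal Dz\rangle-\sum_{v\ne u}z_v\langle\mathbf g_u,\mathbf g_v\rangle
$$
and sum over $u\in I$. Since $I\setminus\{v\}\in\mathcal S$ for every $v$, the double sum is at most $\theta\|z\|_1$. The Gram matrix of the atoms in $I$ has norm at most $1+\theta$, which bounds the other term.

If $\theta<1/2$, every $I\in\mathcal S$ satisfies the hypothesis of [1, Lemma 3], and hence Tropp's Exact Recovery Condition [3]. $\square$

### 2.3. An example: instantaneous mixtures

The multichannel dictionaries of [1] have the form $S\mapsto\mathbf AS\Phi^T$. Here $S$ is $n\times sb$, $\mathbf A$ is $M\times n$ and $\Phi$ is $T\times sb$. Suppose that such a dictionary has $P_1\le\theta<1/2$ on $\mathcal Z_2(s,n,b)$.

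Considering matrices $S$ with one nonzero row, we see that $\Phi$ is injective, so $T\ge sb$. Considering matrices with one nonzero column and applying Theorem 1(a) with $s=b=1$, we get $M\ge c\log n$. The dimension $MT$ is thus at least $c\,sb\log n$. In the range of Theorem 1(b), this product form loses a factor of order $\sqrt b$.

## 3. THE DIMENSION OF STRUCTURED MULTICHANNEL REPRESENTATIONS

### 3.1. Estimate of the Babel function

In our construction each source has a codeword of signs, and its $b$ atoms are copies of that codeword placed on overlapping sets of coordinates. In the simplest case, two of these sets overlap in a fraction $1/r$ of their elements. Adding up the overlaps would bound their contribution to the Babel function by $b/r$.

We arrange that all the overlaps with a given atom involve *the same* fraction $1/r$ of the other source's codeword. Few sign patterns can then occur, and random signs reduce the contribution to order $\sqrt b/r$.

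This kind of alignment is borrowed from coded caching [13] and from the repair of storage codes [14]. The exchange of registers used below is also reminiscent of port-based teleportation [15]. Combining products with an error-correcting code to keep the size polynomial follows an idea of Alon, Moitra and Sudakov [16].

**Lemma 3.** *Let $q,d,\Delta\ge1$ and $r\ge\max(2,\sqrt q)$ be integers. Suppose that $\mathcal A\subseteq[q]^d$ has $b$ elements, at mutual Hamming distance at least $\Delta$. Put $\varepsilon=2^{d+1}(\sqrt q/r)^\Delta$. Then, for $0<\theta<1$,*
$$
m_B\big(\mathcal Z_1(1,n,b),\theta+\varepsilon\big)\le r^d\Big(r^{qd}+r^d(2b+d)+2\theta^{-2}\log(4n)\Big).\tag{3}
$$

**Proof.** Let $\Omega$ consist of $w$ labelled copies of the set of arrays $t=(t_{l,\alpha})_{l\in[d],\alpha\in[q]}$ with entries in $\{0,\dots,r-1\}$. Choose $w$ minimal such that
$$
|\Omega|=wr^{qd}\ge\max\big(r^d(2b+d),\ 2\theta^{-2}\log(4n)\big).\tag{4}
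$$
The coordinates of the signal space are indexed by $\Omega\times\{0,\dots,r-1\}^d$. Their number is at most the right side of (3).

For $a\in\mathcal A$ and $t\in\Omega$, let $t^a$ be obtained from $t$ by setting the entries $t_{l,a_l}$, $l\in[d]$, to zero, keeping the label of the copy. The map
$$
\varphi_a(t)=\big(t^a,\ (t_{l,a_l})_{l\in[d]}\big)
$$
is injective. Suppose that $a$ and $a'$ differ exactly on $\Gamma\subseteq[d]$. Comparing the entries $(l,a_l)$, $l\in\Gamma$, of the first components gives
$$
\varphi_a(t)=\varphi_{a'}(t')\quad\Longrightarrow\quad t'\in\Omega_{a,\Gamma}:=\{t'\in\Omega:\ t'_{l,a_l}=0\text{ for all }l\in\Gamma\}.\tag{5}
$$
The set $\Omega_{a,\Gamma}$ depends on $a'$ only through $\Gamma$. Its size is $Q_\Gamma=|\Omega|r^{-|\Gamma|}\ge2b+d$.

Take independent uniform signs $\xi_{a,t}$. For $v\in\{\pm1\}^\Omega$ and $a\in\mathcal A$, define the unit vector
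$$
\mathbf g(v,a)=|\Omega|^{-1/2}\sum_{t\in\Omega}\xi_{a,t}\,v_t\,e_{\varphi_a(t)} .
$$
Let $\mathcal A_{a,\Gamma}$ be the set of $a'\in\mathcal A$ that differ from $a$ exactly on $\Gamma$. Call $v$ *good* if, for all $a\in\mathcal A$, all nonempty $\Gamma$ and **all** $u\in\{\pm1\}^\Omega$,
$$
\sum_{a'\in\mathcal A_{a,\Gamma}}|\langle\mathbf g(u,a'),\mathbf g(v,a)\rangle|\le2\,|\mathcal A_{a,\Gamma}|^{1/2}\,r^{-|\Gamma|}.\tag{6}
$$

Fix $v,a,u$, a nonempty $\Gamma$ with $\mathcal A_{a,\Gamma}\neq\emptyset$, and signs $\sigma_{a'}$. Conditionally on $(\xi_{a,t})_t$, the quantity
$$
|\Omega|\sum_{a'\in\mathcal A_{a,\Gamma}}\sigma_{a'}\langle\mathbf g(u,a'),\mathbf g(v,a)\rangle
$$
is a sum of independent uniform signs, because each $\xi_{a',t'}$ appears at most once. By (5) it has at most $|\mathcal A_{a,\Gamma}|Q_\Gamma$ terms. By Hoeffding's inequality it exceeds $2Q_\Gamma|\mathcal A_{a,\Gamma}|^{1/2}$ with probability at most $e^{-2Q_\Gamma}$.

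Again by (5), this quantity depends on $u$ only through $Q_\Gamma$ entries. A union bound over these entries, the signs $\sigma$, and the pairs $(a,\Gamma)$ gives
$$
\mathbb P(v\text{ is not good})\le\sum_{a,\Gamma}2^b\,2^{Q_\Gamma}e^{-2Q_\Gamma}\le b\,2^{b+d}e^{-2b-d}\le\tfrac12 .
$$
We can therefore fix $\xi$ so that at least half of all $v$ are good.

For a given $v$, the proportion of $u$ with $|\langle u,v\rangle|>\theta|\Omega|$ is at most $2e^{-\theta^2|\Omega|/2}$, which is at most $1/(2n)$ by (4). Hence we can choose good vectors $v_1,\dots,v_n$ one after another so that $|\langle v_i,v_j\rangle|\le\theta|\Omega|$ for $i\ne j$. Our atoms are $\mathbf g_{i,a}=\mathbf g(v_i,a)$, with $\mathcal A$ identified with $[b]$.

Let $I\subseteq\{i\}\times\mathcal A$ and $(j,a)\notin I$. In the Babel sum, the term with $a'=a$ occurs only when $j\ne i$, and it is then at most $\theta$. The set $\mathcal A_{a,\Gamma}$ has at most $q^{|\Gamma|}$ elements, and it is empty if $0<|\Gamma|<\Delta$. By (6), the remaining terms add up to at most
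$$
\sum_{|\Gamma|\ge\Delta}2(\sqrt q/r)^{|\Gamma|}\le\varepsilon.\qquad\square
$$

### 3.2. Choice of the parameters

**Corollary 1.** *Let $0<\theta<1$ and $n\ge2$. Then*
$$
m_B(\mathcal Z_1(1,n,b),2\theta)\le C_\theta\sqrt b\,(b^b+\log n).\tag{7}
$$
*For each $0<\eta<1/2$ there is an integer $A=A(\eta)$ such that also*
$$
m_B(\mathcal Z_1(1,n,b),2\theta)\le A\big(b^{1/2+\eta}+\theta^{-A}\big)\big(\theta^{-2}\log n+(b/\theta)^A\big).\tag{8}
$$

**Proof.** For (7), take $d=\Delta=1$, $q=b$ and $r=\lceil4\sqrt b/\theta\rceil$. Then $\varepsilon\le\theta$ and $r^b+r(2b+1)\le C_\theta b^b$.

For (8), put $r=\lceil4^{1/\eta}\sqrt q\rceil$ and $\beta=q^{1-\eta}/2$. Since $(1-\eta)(1/2+\eta)>1/2$, we can fix $q=q(\eta)$ so that $\beta\ge2$ and $r\le\beta^{1/2+\eta}$. Let $d$ be the least integer with $\beta^d\ge b$ and $2^{1-d}\le\theta$, and let $\Delta=\lceil\eta d\rceil$.

A Hamming ball of radius $\Delta-1$ has at most $2^dq^{\eta d}$ points. Greedy selection thus gives a code of minimum distance at least $\Delta$ with at least $\beta^d\ge b$ words. Moreover $\varepsilon\le2^{d+1}4^{-d}\le\theta$. Minimality of $d$ gives
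$$
r^d\le r\,b^{1/2+\eta}+(4/\theta)^{\log_2r}.
$$
Consequently $r^{qd}+r^d(2b+d)$ is bounded by a polynomial in $b/\theta$ depending only on $\eta$, and (8) follows from (3). $\square$

**Proof of Theorem 1(b)–(d).** Apply Corollary 1 with $\theta/(2h)$ in place of $\theta$, and take the orthogonal direct sum of $s$ copies of the dictionary. Each zone has at most $h$ active sources, so the Babel function is at most $\theta$. This proves (b) and (c).

For (d), let $A=A(1/4)$ and $b_0=\max\big(1,\lfloor\min(b,(\log n)^{1/A})\rfloor\big)$. Split each zone into $\lceil b/b_0\rceil$ zones of length at most $b_0$. By (8), the total dimension is at most $Cs(b/b_0)\,b_0^{3/4}\log n$. This gives (d) with $\gamma=1/(4A)$. $\square$

### 3.3. A lower bound for all dictionaries

Write $N(K,K')$ for the least number of translates of $K'$ needed to cover $K$. We use Pisier's theorem on regular ellipsoids in the following form.

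**Lemma 4 ([17, Chapter 7]).** *There is an absolute constant $C$ with the following property. For every centrally symmetric convex body $K\subset\mathbb R^m$ and every $1\le\alpha<2$, there is a centered ellipsoid $\mathcal E$ such that*
$$
\max\big(N(K,t\mathcal E),N(\mathcal E,tK)\big)\le\exp\Big(\frac{Cm}{(2-\alpha)\,t^\alpha}\Big),\qquad t\ge1.\tag{9}
$$

Any symmetric convex body is covered by $(1+2/t)^m$ translates of its dilate by $t$. After increasing $C$, inequality (9) therefore holds for all $t>0$.

**Proof of Theorem 1(a).** We may assume that $h=2$ and that $\mathcal D$ maps onto $\mathbb R^m$. Put
$$
p=\log n,\qquad k=sb,\qquad \eta=(1-2\theta)/6,\qquad M=s\sqrt{bp(b+p)} .
$$
It suffices to prove that $m\ge c_\theta M/\log(2b)$. The atoms in an admissible support are linearly independent, so $m\ge k$. This settles the case $p\le8/\eta^2$. We assume from now on that $p>8/\eta^2$ and $m\le M$.

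*Step 1: two coverings.* Let $K$ be the convex hull of the atoms and their negatives. Its norm is $\|y\|_K=\min\{\|v\|_1:\mathcal Dv=y\}$. Given $u\in\mathbb R^F$, apply the hypothesis to $u-v$, where $v$ attains this minimum for $y=\mathcal Du$. We obtain
$$
\|u_I\|_1\le\theta\|u\|_1+2\|\mathcal Du\|_K,\qquad I\in\mathcal Z.\tag{10}
$$
Set
$$
q_1=\eta^2sp/4,\qquad q_2=\eta^2s\max(b,p)/4,\qquad\Lambda=\log(e+m/q_1).
$$
Then $q_2\ge q_1\ge2$. Since $m\le M$, we also have $\Lambda\le C_\theta\log(2b)$.

Apply Lemma 4 with $\alpha=2-1/\Lambda$, and put $\rho_j=(C\Lambda m/q_j)^{1/\alpha}$. We have $0\le1/\alpha-1/2\le1/(2\Lambda)$ and $m/q_j\le e^\Lambda$. Hence
$$
N(K,\rho_1\mathcal E)\le e^{q_1},\qquad N(\mathcal E,\rho_2K)\le e^{q_2},\qquad\rho_j\lesssim\sqrt{\Lambda m/q_j}.\tag{11}
$$
Let $|\cdot|$ be the Euclidean norm with unit ball $\mathcal E$.

*Step 2: a net which most supports avoid.* Let $\mathcal Y$ be the set of vectors
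$$
y=\sum_{\zeta=1}^s\pm\,e_{\zeta,i_\zeta,a},\qquad i\in[n]^s,\quad a\in[b].
$$
We call $i$ the source pattern of $y$. Since $\mathcal D\mathcal Y\subseteq sK$, the first covering gives a set $\mathcal N\subseteq\mathcal Y$ of at most $e^{q_1}$ elements and a map $\kappa:\mathcal Y\to\mathcal N\cup(-\mathcal N)$ with
$$
|\mathcal D(y-\kappa(y))|\le2s\rho_1 .
$$
By defining $\kappa$ first on one element of each pair $\{y,-y\}$, we can make it odd.

Call two patterns *close* if they agree in more than $\eta s$ zones. The proportion of patterns close to a given one is at most
$$
2^sn^{-\eta s}\le e^{-\eta sp/2}\le e^{-12q_1}.\tag{12}
$$
Thus at least half of the patterns are not close to the pattern of any element of $\mathcal N$. Call these patterns *free*.

*Step 3: many short vectors.* For a free pattern $i$ and $\sigma\in\{\pm1\}^{[s]\times[b]}$, put
$$
y_a=\sum_\zeta\sigma_{\zeta,a}e_{\zeta,i_\zeta,a},\qquad x=\sum_{a=1}^by_a,\qquad u=\sum_{a=1}^b\big(y_a-\kappa(y_a)\big).
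$$
For fixed $i$ and uniform $\sigma$, the summands of $u$ are independent and centered. Therefore $\mathbb E|\mathcal Du|^2\le4bs^2\rho_1^2$, and $|\mathcal Du|\le3s\rho_1\sqrt b$ for at least half of the $\sigma$.

Now use the second covering in (11). It gives a set $\mathcal G$ of pairs $(i,\sigma)$, with $i$ free, any two of which satisfy
$$
\|\mathcal D(u-u')\|_K\le6s\rho_1\rho_2\sqrt b.\tag{13}
$$
The density of $\mathcal G$ among all pairs is at least $e^{-q_2}/4>e^{-2q_2}$.

*Step 4: two distant members of $\mathcal G$.* We claim that two members of $\mathcal G$ satisfy
$$
\|x-x'\|_1\ge2(1-\eta)k.\tag{14}
$$

If $p\ge b$, the patterns occurring in $\mathcal G$ have density greater than $e^{-2q_1}$. By (12), two of them are not close, which gives (14).

If $p<b$, there is a pattern $i$ for which $\Sigma=\{\sigma:(i,\sigma)\in\mathcal G\}$ has density greater than $e^{-\eta^2k/2}$. Let $f$ be the Hamming distance to $\Sigma$. The bounded differences inequality gives $\mathbb P(f=0)\le\exp(-2(\mathbb Ef)^2/k)$, so $\mathbb Ef\le\eta k/2$. The same holds for $-\Sigma$. Hence $\Sigma$ and $-\Sigma$ are at distance at most $\eta k$. Two elements of $\Sigma$ thus differ in at least $(1-\eta)k$ places, which again gives (14).

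*Step 5: conclusion.* For these two members, $I=\operatorname{supp}x\cup\operatorname{supp}x'$ belongs to $\mathcal Z$. Both patterns are free, so each element of $\mathcal N$ has at most $2\eta s$ nonzero entries in $I$. The vector $u-u'$ differs from $x-x'$ by $2b$ signed elements of $\mathcal N$. Consequently
$$
\|(u-u')_I\|_1\ge(2-6\eta)k,\qquad\|u-u'\|_1\le4k .
$$
Since $2-6\eta-4\theta=1-2\theta$, inequalities (10), (13) and (11) yield
$$
(1-2\theta)\sqrt b\le12\rho_1\rho_2\lesssim\frac{\Lambda m}{\sqrt{q_1q_2}} .
$$
Thus $\Lambda m\ge c_\theta M$. The bound on $\Lambda$ completes the proof. $\square$

## 4. ARBITRARILY MANY BLOCKS, AND TREES

The constant in Theorem 1 grows faster than linearly with the number of active sources in a zone. To handle many active blocks, we distribute them among copies of a small dictionary by hashing.

### 4.1. A hashing lemma

The next lemma is a form of the standard expander arguments of [18, 19]; compare [10, Section 5].

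**Lemma 5.** *Let $\mathcal U$ be a family of subsets of $F$, and let $t\ge1$ be an integer. Suppose that at most $e^Q$ sets of size at most $2t$ are contained in members of $\mathcal U$. Let $0<\varepsilon<1$ and $\lambda\ge1$, and take integers*
$$
B\ge22e^\lambda t/\varepsilon,\qquad J>2Q/(\varepsilon\lambda t).
$$
*Then there are maps $H_1,\dots,H_J:F\to[B]$ with the following property. Whenever $T\subseteq U\in\mathcal U$ and $|T|\le t$, there is a set $T^+$ with $T\subseteq T^+\subseteq U$ such that:*

*(i) each $j\in U\setminus T^+$ satisfies $H_l(j)\in H_l(T^+)$ for at most $\varepsilon J$ values of $l$;*

*(ii) at most $\varepsilon tJ$ pairs $(i,l)\in T^+\times[J]$ satisfy $H_l(i)\in H_l(T^+\setminus\{i\})$.*

**Proof.** Choose all values of the maps independently and uniformly. Put $\delta(V)=\sum_l(|V|-|H_l(V)|)$. If $|V|\le2t$, then $\delta(V)$ is stochastically dominated by a binomial variable with parameters $2tJ$ and $2t/B$. Chernoff's bound gives
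$$
\mathbb P\big(\delta(V)\ge\varepsilon tJ/2\big)\le\Big(\frac{8et}{\varepsilon B}\Big)^{\varepsilon tJ/2}<e^{-Q}.
$$
We can thus fix maps with $\delta(V)<\varepsilon tJ/2$ for all the sets counted in the hypothesis.

Starting from $T$, add elements of $U$ that violate (i), one at a time. Each addition increases $\delta$ by more than $\varepsilon J$, so the process stops after fewer than $t$ additions. The final set $T^+$ satisfies (i). The number of pairs in (ii) is at most $2\delta(T^+)$. $\square$

When $\mathcal U=\{F\}$ and $|F|\ge t$, we can take $Q=2t\log(e|F|/t)$. The condition on $J$ becomes $J>4\log(e|F|/t)/(\varepsilon\lambda)$. For $\lambda=1$, any $B\ge60t/\varepsilon$ is allowed.

### 4.2. Supports with few sparse columns

Following [1, Section 3.3], let $\mathcal S^{\rm col}_{R,s}$ consist of the subsets of $[W]\times[n]$ with at most $s$ nonempty columns, each of size at most $R$.

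**Theorem 3.** *There is an absolute constant $A\ge2$ such that, for all integers $G\ge2$, $W\ge R\ge G^A$ and $n\ge s\ge1$,*
$$
m_{LP}\big(\mathcal S^{\rm col}_{R,s},\,4/G\big)\lesssim sR\Big(\frac{\log(en/s)}G+G^A\log(eW)\Big).\tag{15}
$$

**Proof.** Let $A_0=A(1/4)$ be the constant of Corollary 1, and let $A_1=\max(60,3A_0)$. Put
$$
\varepsilon=G^{-3},\qquad b_0=G^{A_1},\qquad p_0=G^{A_0(A_1+2)},\qquad n_0=\lceil22e^{p_0}/\varepsilon\rceil .
$$
By (8) with $\theta=1/(2G)$ and Lemma 2, there is a dictionary $\mathcal D_0$ with $P_1\le1/G$ on $\mathcal Z_1(1,n_0,b_0)$, of dimension
$$
m_0\lesssim G^2b_0^{3/4}p_0\le G^{-13}b_0p_0 .
$$
We regard its $n_0$ sources as columns of height $b_0$.

*Step 1: a dictionary on $[b]\times[n_0s]$.* Put $E=\lceil60R/(\varepsilon b_0)\rceil$ and $b=Eb_0$. If $A$ is a large enough absolute constant, then
$$
p_0\le G^A,\qquad 60R/\varepsilon\le b\le61R/\varepsilon,\qquad E>4\varepsilon^{-2}\log(en_0).
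$$
Apply Lemma 5 on $[n_0s]$ with $t=s$, $\lambda=1$ and $\varepsilon^2$ in place of $\varepsilon$. This gives maps $\pi_1,\dots,\pi_E$ into $[60s/\varepsilon^2]$. Cut the fibers of each map into pieces of size at most $n_0$, using at most $60s/\varepsilon^2+s$ pieces per map.

Divide the rows $[b]$ into $E$ groups of size $b_0$. On the product of the $f$-th group with each piece of $\pi_f$, place a copy of $\mathcal D_0$, deleting unused columns. The direct sum $\mathcal D_1$ of these copies has dimension
$$
m_1\lesssim Es\varepsilon^{-2}m_0\lesssim sR\,G^{-4}p_0 .
$$

For $U\subseteq[n_0s]$ with $|U|\le s$, let $X(U)$ be the union of the sets $(\text{group }f)\times\{j\}$ over all $j\in U$ and $f\in[E]$ with $\pi_f(j)\in\pi_f(U\setminus\{j\})$. By Lemma 5(ii),
$$
|X(U)|\le\varepsilon^2sb\le61\varepsilon sR .
$$
The set $([b]\times U)\setminus X(U)$ contains at most one column of each copy of $\mathcal D_0$. Hence
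$$
P_1\big(\mathcal D_1,\ ([b]\times U)\setminus X(U)\big)\le1/G.\tag{16}
$$

*Step 2: the dictionary on $[W]\times[n]$.* Let
$$
J=1+\Big\lfloor4\varepsilon^{-1}\big(\log(eW)+p_0^{-1}\log(en/s)\big)\Big\rfloor .
$$
Lemma 5 with $(t,\lambda)=(R,1)$ gives $J$ maps $\psi_l:[W]\to[b]$. With $(t,\lambda)=(s,p_0)$ it gives $J$ maps $H_l:[n]\to[n_0s]$. Put $\Phi_l(w,i)=(\psi_l(w),H_l(i))$. For $z\in\mathbb R^{[W]\times[n]}$, let $y^l$ be the vector of sums of $z$ over the fibers of $\Phi_l$. Note that $\|y^l\|_1\le\|z\|_1$.

Let $\mathcal D$ be the stack of the maps $z\mapsto\mathcal D_1y^l$, $l\in[J]$, and of a dictionary with $P_1\le1/G$ on all sets of size at most $126\varepsilon sR$. The latter is given by (2), or is the identity if that size exceeds $Wn$. Its dimension is $\lesssim G^{-1}sR\,(\log(en/s)+\log W)$. Adding $Jm_1$ gives the right side of (15).

*Step 3: the null space property.* Let $I\in\mathcal S^{\rm col}_{R,s}$ have nonempty columns $I_i\subseteq[W]$, $i\in T$. Let $T^+$ and $I_i^+$ be the enlargements given by Lemma 5 for the maps $H_l$ and $\psi_l$, respectively. Say that $u=(w,i)\in I$ is *clean at $l$* if

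1. $H_l(i)\notin H_l(T^+\setminus\{i\})$;
2. $\psi_l(w)\notin\psi_l(I_i^+\setminus\{w\})$;
3. $\Phi_l(u)\notin X(H_l(T))$.

Each of the first two conditions fails for at most $\varepsilon sRJ$ pairs $(u,l)$. The map $\Phi_l$ is injective on the elements satisfying both, so the third removes at most $61\varepsilon sRJ$ further pairs. The set $I_0$ of elements that are clean for fewer than $J/2$ values of $l$ therefore has size at most $126\varepsilon sR$.

Let $z\in\operatorname{Ker}\mathcal D$. Then $\|z_{I_0}\|_1\le\|z\|_1/G$. For each $u$ that is clean at $l$, write
$$
|z_u|\le|y^l_{\Phi_l(u)}|+\sum_{v\ne u:\ \Phi_l(v)=\Phi_l(u)}|z_v|.\tag{17}
$$
For fixed $l$, the first terms add up to at most $\|z\|_1/G$, by (16).

Suppose that $v=(w',j)$ occurs in the last sum. If $j\notin T^+$, then $H_l(j)\in H_l(T^+)$. If $j\in T^+$, conditions 1 and 2 force $j=i$ and $w'\notin I_j^+$, while $\psi_l(w')\in\psi_l(I_j^+)$. In both cases Lemma 5(i) shows that a given $v$ occurs for at most $\varepsilon J$ values of $l$. For each of them it occurs with only one $u$.

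Summing (17) over all clean pairs now gives
$$
\tfrac12\|z_{I\setminus I_0}\|_1\le(1/G+\varepsilon)\|z\|_1 .
$$
Hence $\|z_I\|_1\le(3/G+2\varepsilon)\|z\|_1\le4\|z\|_1/G$. $\square$

### 4.3. Proof of Theorem 2

Let $A$ be the constant of Theorem 3, and put $\gamma=1/(4A^2)$.

*Blocks.* For the lower bound, form $\lfloor s/2\rfloor$ zones of $n'=\lfloor n/\lfloor s/2\rfloor\rfloor\ge2$ blocks each. Then $\mathcal B$ contains $\mathcal Z_2(\lfloor s/2\rfloor,n',b)$, and $\log n'$ is of order $L$. Theorem 1(a) gives the claim.

For the upper bound, put $R=\lfloor\min(b,L)\rfloor$ and $G=\lfloor R^{1/(2A)}\rfloor$. If $G<4/\theta$, then $R$ is bounded in terms of $\theta$, and (2) suffices. Otherwise split $[b]$ into $\lceil b/R\rceil$ parts of size at most $R$, and apply Theorem 3 with $W=R$ to each part. The direct sum has dimension
$$
\lesssim k\big(L/G+\sqrt R\log(eR)\big)\lesssim kL/G\lesssim kL/\min(b,L)^\gamma .
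$$

*Trees, lower bound.* Let $\ell=\lfloor\frac16\log_2(N/k)\rfloor$. If $\ell=0$, the bound $m\ge k$ suffices. Otherwise let $s=2^j$ be the largest power of two with $6s\ell\le k$. It exists because $k\ge H$, and $s\ell>k/12$.

Take the $s$ nodes at depth $j$ as zones, and their descendants at depth $j+\ell$ as sources. Below each source, fix a path of $\ell$ nodes as its block. This is possible because $j+2\ell<\log_2N$. A member of the resulting structure $\mathcal Z_2(s,2^\ell,\ell)$ lies in a rooted subtree with at most $2s+4s\ell\le k$ nodes. Theorem 1(a) gives $m\ge c_\theta s\ell^{3/2}/\log(2\ell)$, as required.

*Trees, upper bound.* By (2), we may assume that $L$ is large in terms of $\theta$. Put $\Delta=\lfloor L^{1/(4A)}\rfloor$, so that $2\le\Delta\le k$. Assign to a node of depth $d$ a column, namely its ancestor at depth $\Delta\max(0,\lfloor d/\Delta\rfloor-1)$. Its row is its position relative to that ancestor. This embeds the tree in $[W]\times[N]$, with $W=4^\Delta\Delta$.

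Let $I$ be a rooted subtree with at most $k$ nodes. For each nonempty column other than the root, $I$ contains a descending path of $\Delta$ nodes starting at the corresponding ancestor. These paths are disjoint, so $I$ has at most $1+k/\Delta\le2k/\Delta$ nonempty columns.

For $0\le j\le2\Delta$, put $R_j=2^j\Delta$ and $s_j=\lfloor2k/R_j\rfloor$. Sort the nonempty columns of $I$ according to the least $j$ for which their size is at most $R_j$. This writes $I$ as a union of sets $I_j\in\mathcal S^{\rm col}_{R_j,s_j}$. We omit the indices with $s_j=0$. For the others, $\log(eN/s_j)\le L+\log R_j\lesssim L$.

Apply Theorem 3 with $G_j=\lfloor\min(R_j,\sqrt L)^{1/A}\rfloor$, and stack the dictionaries. We have
$$
\sum_jG_j^{-1}\lesssim\Delta^{-1/A}+\Delta L^{-1/(2A)}\lesssim L^{-\gamma}.
$$
Thus $P_1(\mathcal D,\mathcal T)\lesssim L^{-\gamma}$, which is at most $\theta$ for large $L$. The dimension is $\lesssim kL^{1-\gamma}+k\Delta^2\sqrt L\lesssim kL^{1-\gamma}$. $\square$

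## 5. BEYOND $\ell^1$ MINIMIZATION

Some structures can be identified by combinatorial search but not by Basis Pursuit [1, Section 4]. We now show that, for stable recovery, the corresponding gap in dimension can be a power of the block length.

**Proposition 1.** *Let $\mathcal S$ be a structure on $N$ atoms whose largest member has size $k$. For all integers $1\le t_0\le k$ and $\nu\ge1$, there are a dictionary of dimension*
$$
m\lesssim t_0\log(eN/t_0)+\nu^3(k/t_0)^{2/\nu}\log|\mathcal S|
$$
*and a decoder $\Psi$ such that $\|x-\Psi(\mathcal Dx)\|_1\le(8\nu+4)\,\sigma_{\mathcal S}(x)$ for all $x$.*

**Proof.** Put $\beta=\lceil(2k/t_0)^{1/\nu}\rceil$, $t_j=\min(\beta^jt_0,2k)$ and $\varepsilon=1/(8\nu\beta)$. Let $\mathcal U$ consist of the unions of two members of $\mathcal S$.

For each $j\in[\nu]$, apply Lemma 5 with $t=t_j$, $Q=2\log|\mathcal S|$ and $\lambda=1$. Measure the sums of the coefficients over all fibers of all the maps. Since $k\lesssim\log|\mathcal S|$, this takes $\lesssim\varepsilon^{-2}\log|\mathcal S|$ rows for each $j$. Add the rows given by (2) with $t=t_0$ and $\theta=1/4$.

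Let $z\in\operatorname{Ker}\mathcal D$, $U\in\mathcal U$ and $\tau=\|z_{U^c}\|_1$. Order $U$ by decreasing $|z_u|$, and let $w_j$ be the sum of $|z_u|$ over the ranks in $(t_{j-1},t_j]$. Let $T$ consist of the elements of rank at most $t_j$.

By Lemma 5(ii), all but at most $2\varepsilon t_j\le t_{j-1}$ elements of $T$ are separated from the rest of $T^+$ by at least half of the maps. These elements carry mass at least $w_j$. Since every fiber sum of $z$ vanishes, Lemma 5(i) gives $w_j/2\le\tau+\varepsilon\|z\|_1$. Therefore
$$
\|z\|_1\le\tau+\tfrac14\|z\|_1+\sum_jw_j\le(2\nu+1)\tau+\tfrac12\|z\|_1,
$$
that is, $\|z\|_1\le(4\nu+2)\tau$.

Let $\Psi(\mathcal Dx)=x'$ minimize $\sigma_{\mathcal S}$ subject to $\mathcal Dx'=\mathcal Dx$. Apply the last inequality to $z=x-x'$, taking for $U$ the union of optimal supports for $x$ and $x'$. Then $\tau\le2\sigma_{\mathcal S}(x)$, and the claim follows. $\square$

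For $\mathcal Z_h(s,n,b)$ we have $\log|\mathcal Z|\le hs(b+\log n)$. Take $t_0=s$, fix $h\ge2$, and suppose that $\log n\ge b$. For every $\eta>0$, a combinatorial decoder then achieves a constant approximation factor, depending on $\eta$, in dimension $O_{h,\eta}(s\,b^\eta\log n)$. By Theorem 1(a), stable Basis Pursuit requires dimension at least of order $s\sqrt b\,\log n/\log(2b)$.

## 6. CONCLUSION

When a fixed number of sources are active in each zone and the number of candidate sources is large enough, a zone of length $b$ costs $\sqrt b\log n$ dimensions, up to a factor $\log(2b)$. In this range the structured Babel condition of [1] can be met in nearly the same dimension as the stable null space property, although it is only a sufficient condition for the latter. The same construction gives Basis Pursuit a power saving over unstructured sparsity for general block and tree models.

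Several questions remain. We do not know whether the factor $\log(2b)$ in the lower bound is needed. The exponent $\gamma$ in Theorem 2 is small and has not been optimized, and the true exponent for trees is only located between $1/2$ and $1-\gamma$. Finally, our dictionaries are obtained by probabilistic arguments, and explicit versions of moderate size would be of interest.
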